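# A short proof of the cosine similarity bound for FracMinHash

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation** Rahman Hera and Koslicki proved that, under fully independent hashing with collisions ignored, FracMinHash sketches with scale factor $s$ estimate the cosine similarity of non-empty sets $A$ and $B$ to relative error $\epsilon\in(0,1)$, except with probability at most $6\exp\{-s|A\cap B|\epsilon^2/[3(2+\epsilon)^2]\}$. Their proof applies the Chernoff bound to three sketch sizes and carries the errors through a quotient.

**Theoretical contributions** In the same model, we prove the smaller failure bound $4\exp\{-s|A\cap B|\epsilon^2/4\}$. The proof evaluates two sums and applies Markov's inequality. It quotes no Chernoff bound and estimates no sketch size.

**Practical contributions** In that model, the sufficient scale factor for a given error and confidence falls by a factor of more than three.

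**Keywords** FracMinHash, Sketching, Cosine similarity, Ratio estimation, Tail bounds

## Introduction

Sequencing samples are often compared through small sketches of their $k$-mer sets. A FracMinHash sketch keeps the $k$-mers whose hash values lie in the lowest fraction $s$ of the hash range [1]. To choose $s$, one needs to know how far a similarity computed from sketches can stray from its true value. The containment index was analyzed in [2]. For the cosine similarity, Rahman Hera and Koslicki gave an exponential tail bound, which is the main theorem of [3] (Theorem 3 there; see [4] for the conference version).

Theirs is the only proof of that bound known to us. It finds the expected size of a sketch and uses the two-sided Chernoff bound to concentrate the sizes of the sketches of $A$, $B$ and $A\cap B$. It then divides these estimates, changes the error parameter to absorb the loss, and compares the three failure probabilities. Haeupler, Manasse and Talwar [5, Theorem 3.1] had similarly treated numerator and denominator separately for the Jaccard similarity of randomly rounded sets.

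In this paper, we show that the sizes need not be controlled at all. The cosine similarity is the geometric mean of two containment indices. After its denominator is cleared, a containment estimate is too large, or too small, exactly when a certain weighted sum over the sketch is non-negative. One short calculation bounds the probability of this event for both sets and both directions of error, and it gives better constants.

The ingredients are classical. Expressing similarity coefficients as means of two proportions is standard; see Warrens [6]. Replacing a ratio by a linear combination of its numerator and denominator is Fieller's device [7]. It appears in a recent finite-sample analysis [8, Appendix J], there together with a separate bound on the denominator. Applying Markov's inequality to an exponential, and bounding the exponential by a quadratic, is the method of Bernstein and Chernoff [9, 10]. Our contribution is to combine these so that the whole theorem costs about as much as the proof of one Chernoff tail bound.

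## Preliminaries

**Sketching model** Let $\Omega$ be a finite universe, $h:\Omega\to\{1,\dots,H\}$ a random hash function, and $0\le s\le1$. The retained elements form the set $R=\{i\in\Omega: h(i)\le Hs\}$. We use the model in which the proofs of [3] are carried out:

> Each element belongs to $R$ with probability $s$, independently of all the others, and the sketch of $S\subseteq\Omega$ is $\mathbf{FRAC}_s(S)=S\cap R$.

As in those proofs, an element is identified with its hash value, so collisions and the rounding of $Hs$ are ignored. Although [3] first introduces pairwise independent hashing, its footnote 1 notes that its Chernoff bound requires full independence. We show in Section Methods that its theorem is false under pairwise independence alone.

**Cosine similarity** Write $X_S=|S\cap R|$. For non-empty $A,B\subseteq\Omega$, the true and estimated similarities are

$$\cos\theta=\frac{|A\cap B|}{\sqrt{|A|\,|B|}},\qquad \cos\theta'=\frac{X_{A\cap B}}{\sqrt{X_AX_B}}.$$

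If either sketch is empty, the estimate is undefined, and we count this as a failure.

**Two inequalities for the exponential** We use

$$1+x\le e^x\quad(x\in\mathbb R),\qquad e^x\le1+x+x^2\quad(|x|\le1).\tag{1}$$

The second holds because $\sum_{j\ge2}x^j/j!\le x^2\sum_{j\ge2}1/j!=(e-2)x^2$.

## Theoretical Results

All statements in this section refer to the sketching model above. Their proofs are collected in Section Methods.

### Error bound for the cosine similarity

**Theorem 1** *Let $A,B\subseteq\Omega$ be non-empty, $0\le s\le1$ and $0<\epsilon<1$. With probability at least*

$$1-4\exp\{-s|A\cap B|\epsilon^2/4\},$$

*both sketches are non-empty and $|\cos\theta'-\cos\theta|\le\epsilon\cos\theta$.*

Since $4<6$ and $4<3(2+\epsilon)^2$, this probability is at least

$$1-6\exp\{-s|A\cap B|\epsilon^2/[3(2+\epsilon)^2]\},\tag{2}$$

which is the guarantee of [3, Theorem 3]. That theorem is worded for some $\epsilon\in(0,1)$, but it is proved and used for every such $\epsilon$. Theorem 1 implies this stronger reading.

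### A sufficient scale factor

Let $A\cap B\ne\emptyset$, and fix a confidence level $0\le\alpha<1$. By Theorem 1, the relative error is at most $\epsilon$ with probability at least $\alpha$ whenever

$$1\ge s\ge\frac{4\ln[4/(1-\alpha)]}{\epsilon^2\,|A\cap B|}.$$

This threshold is less than a third of the one in [3, Equation 6]. For $\epsilon=0.05$ and $\alpha=0.95$, it suffices that $s|A\cap B|\ge7{,}012$, compared with $24{,}144$.

### Bounds for other metrics

The same proof handles several other metrics.

**Corollary 2** *Let $A,B,s,\epsilon$ be as in Theorem 1, put $c=|A\cap B|$, and estimate each index by evaluating it on the sketches.*

1. *With probability at least $1-4e^{-sc\epsilon^2/4}$, the estimates of the containment indices $c/|A|$ and $c/|B|$, of their average (the second Kulczynski index), and of the Sørensen index $2c/(|A|+|B|)$ are all defined and have relative error at most $\epsilon$.*
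2. *With probability at least $1-2e^{-sc\epsilon^2/4}$, the same is true of the Jaccard index $c/|A\cup B|$.*

## Methods

### Proofs of theorems

**Proof of Theorem 1** Put $T=A\cap B$ and $c=|T|$. Fix $S\in\{A,B\}$ and $\delta\in\{\epsilon,-\epsilon\}$, and define

$$q=(1+\delta)\frac{c}{|S|},\qquad w_i=\frac\delta2\big(\mathbf 1_T(i)-q\big)\quad(i\in S),$$

where $\mathbf 1_T$ is the indicator of $T$. Since $0\le q\le2$, we have $|w_i|\le1$. Since $T\subseteq S$ and $q|S|=(1+\delta)c$,

$$\sum_{i\in S}w_i=-\frac{\epsilon^2c}{2},\qquad \sum_{i\in S}w_i^2=\frac{\epsilon^2}{4}\big(c-2qc+(1+\delta)qc\big)\le\frac{\epsilon^2c}{4}.$$

The total weight of the sketch of $S$ is

$$W=\sum_{i\in S\cap R}w_i=\frac\delta2\,(X_T-qX_S).$$

Markov's inequality, independence and (1) give

$$\Pr[W\ge0]\le E\big[e^W\big]=\prod_{i\in S}\big(1+s(e^{w_i}-1)\big)\le\exp\Big\{s\sum_{i\in S}(w_i+w_i^2)\Big\}\le e^{-sc\epsilon^2/4}.\tag{3}$$

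Hence, with probability at least $1-4e^{-sc\epsilon^2/4}$, we have $W<0$ for all four choices of $(S,\delta)$. That is,

$$(1-\epsilon)\frac{c}{|S|}X_S<X_T<(1+\epsilon)\frac{c}{|S|}X_S\qquad\text{for }S=A\text{ and }S=B.\tag{4}$$

The strict inequalities force $X_A,X_B>0$. Multiplying the two instances of (4), taking square roots and dividing by $\sqrt{X_AX_B}$ gives

$$(1-\epsilon)\cos\theta<\cos\theta'<(1+\epsilon)\cos\theta.\qquad\Box$$

**Proof of Corollary 2** Dividing (4) by $X_S$ gives the bound for each containment index, and hence for their average. Multiplying (4) by $|S|$ and adding the two instances gives

$$(1-\epsilon)\,c\,(X_A+X_B)<(|A|+|B|)\,X_T<(1+\epsilon)\,c\,(X_A+X_B),$$

which is the bound for the Sørensen index. The derivation of (3) used only that $S$ is a non-empty superset of $T$. Taking $S=A\cup B$, with the two choices of $\delta$, proves the Jaccard bound. $\Box$

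### Pairwise independence does not suffice

This example is not part of the proof. It shows that the guarantee (2) itself needs more than pairwise independence.

Let $\Omega=\mathbb F_2^m$, $n=2^m$ and $s=1/2$, and let $H$ be even. Choose $u\in\mathbb F_2^m$ and $b\in\mathbb F_2$ uniformly and independently. Given these, choose the values $h(x)$ independently, uniformly from the lower half of the range if $\langle u,x\rangle+b=0$ and from the upper half otherwise. For $x\ne y$, the bits $\langle u,x\rangle+b$ and $\langle u,y\rangle+b$ are uniform and independent, so the same holds for $h(x)$ and $h(y)$.

Take $A=\Omega$ and $B=\{x:x_1=0\}$, so that $\cos\theta=1/\sqrt2$. With probability $1/(2n)$, we have $u=(1,0,\dots,0)$ and $b=0$. Then $R=B$, the two sketches coincide, and the relative error is $\sqrt2-1>0.4$. For $\epsilon=0.4$, however, (2) allows a failure probability of only $6e^{-n/432}$, which is less than $1/(2n)$ for large $n$.

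## Discussions

### Conclusions

Under independent hashing with collisions ignored, the cosine guarantee of [3] follows, with better constants, from the single estimate (3). The expected-size theorem, the concentration theorem, the change of error parameter and the comparison of different exponents are no longer needed. The exponential-moment step, which [3] imports inside the Chernoff bound, is carried out here in full in one line. The saving comes from applying that step to $X_T-qX_S$, whose sign already says whether the estimate has crossed its tolerance.

### Further improvements

We do not claim that the constants in Theorem 1 are optimal. Table 3 of [3] also lists, without separate proofs, bounds for the Sørensen index, the first Kulczynski index and the Bray–Curtis dissimilarity. Corollary 2 strengthens the first of these, and we have not treated the other two.

The Bray–Curtis entry, a relative error bound whose exponent is proportional to $|A\cap B|$, needs a different formulation. If $B$ consists of $A$ and one further element, and $s=1/2$, then the sketches coincide with probability $1/2$ however large $A$ is. On that event they detect no dissimilarity, although the true value is positive.
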